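# NESTED SKELETONS FOR SMASH WITH WORST-CASE ENTRYWISE ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds for the SMASH construction of HSS and $\mathcal H^2$ matrices grow exponentially with the number $L$ of tree levels. This paper keeps the SMASH format, changes the way its skeletons and generators are chosen, and proves worst-case entrywise bounds in exact arithmetic. Suppose a kernel is approximated on admissible boxes, to relative accuracy $\epsilon$, by an $r$-dimensional polynomial space. Then, for any point sets in a fixed dimension, there are nested skeletons of size at most $r$ that amplify $\epsilon$ by a factor polynomial in $r$ and $\log(1/\epsilon)$, independent of $L$ and of the matrix size. They are obtained by an exhaustive local search. If the size $(1+\delta)r$ is allowed for a fixed $\delta>0$, pivoted Cholesky factorization gives a bound of the same kind, at a cost linear in the number of points and tree nodes. For an arbitrary matrix and trees of bounded degree, the format attains the smallest ranks compatible with an entrywise tolerance, while exceeding that tolerance by a factor polynomial in $L$ and the largest rank.

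## 1. Introduction

Matrices with nested bases, such as HSS and $\mathcal H^2$ matrices [4], compress a dense matrix by expressing the basis of each cluster through the bases of its children. The SMASH method of Cai, Chow, Saad and Xi [6] produces an economical form of this representation. Every node retains a subset of its rows, called its skeleton, which is drawn from the skeletons of its children. Every generator contains an identity block, and every coupling matrix is a submatrix of the original matrix.

The main theorems of [6] bound the error of this construction on perfect trees. With ranks at most $r$ and a rank-revealing parameter $s>1$, the $\mathcal H^2$ estimate is

$$\|A-\hat A\|_F\le 8\,(2^dr^2s^2)^L\,\epsilon_{\rm far}\|A\|_F \tag{1.1}$$

[6, Theorem 4.7 and Corollary 4.8]. The HSS estimate contains the factor $(2r^2s^2)^L$ [6, Theorem 4.5 and Corollary 4.6]. For $L$ proportional to $\log n$, these factors are of the form $n^{c\log r}$.

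Other approaches fall into three groups. Interpolation at auxiliary nodes has entrywise bounds that are independent of the depth [4], but it produces no skeletons. Orthogonal compression is quasi-optimal in the Frobenius norm, with the factor $\sqrt{2L}$ for HSS matrices [1] (see also [15] for $\mathcal H^2$ matrices). It produces no skeletons either, and it relies on orthogonal projections, which are unavailable in the maximum norm. The third group builds nested bases from matrix entries [2, 5, 7]. Here sharp entrywise theory is available for one block: a maximal-volume cross is quasi-optimal within the factor $(r+1)^2$ [10]. Savostyanov [13] studied the tensor-train analogue. We know of no earlier worst-case entrywise bound for nested skeletons, on arbitrary point sets or matrices, that is polynomial in both rank and depth.

### 1.1. Contributions

All results hold for unbalanced trees and for every admissible block simultaneously. Below, $0<\delta\le1$.

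*1. Depth-independent bounds for kernel matrices.* Assume that the kernel has polynomial approximations of dimension $r$ and relative accuracy $\epsilon$ on admissible boxes in $\mathbb R^d$, and let $k\approx\log_2(r^{d+3}/\epsilon)$. Theorem 4.3 bounds the entrywise error of each block, relative to the maximum of the kernel on its boxes, by

$$O(4^dr^{13}k^6)\,\epsilon\ \text{ at rank } r,\qquad O\big(\delta^{-1}r^2(8r)^{1/\delta}k^2\big)\,\epsilon\ \text{ at rank }(1+\delta)r .$$

For the model kernel $1/(x-y)$ of [6] with separation ratio $\tau$, every entry has relative error at most $C_\tau r^{19}\tau^r$ at rank $r$. This replaces (1.1) by a bound that involves neither $n$ nor $L$.

*2. Entrywise quasi-optimality for arbitrary matrices.* Suppose that every block row and block column is within $\epsilon$ of a matrix of rank at most $r$, entrywise. These approximations need not be nested. For trees of bounded degree, Theorem 4.6 gives error $O(r^{15}L^{11/2})\epsilon$ with ranks no larger than those of any HSS or $\mathcal H^2$ matrix of accuracy $\epsilon$. With ranks larger by the factor $1+\delta$, the error is $O(\delta^{-1}r^4(8r)^{1/\delta}L^{3/2})\epsilon$.

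*3. Deterministic construction.* For kernel matrices, the version with rank $(1+\delta)r$ is a pivoted Cholesky factorization at each node. For fixed $r$ and $\epsilon$, its cost is linear in the number of points and nodes (Theorem 5.1).

These results concern new selection rules, not the unmodified algorithm of [6]. The versions without oversampling use an exhaustive search that is not practical. For HSS matrices, our hypothesis is an entrywise tolerance rather than the SVD tolerance of [6], and we do not prove linear cost.

Several tools are borrowed. Power functions and greedy point selection come from kernel interpolation [8]. Comparing greedy pivots with widths through a triangular determinant is a technique from reduced basis theory [3, 9]. Section 3.2 uses stochastic domination of determinantal measures [12]. The idea of obtaining nested pivots from coupled determinantal samples is due to Shah and Urschel [14], who used it for Gaussian elimination. A union bound over all nodes would cost a power of $n$ in our setting, so we first cut the tree into small independent pieces.

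### 1.2. Outline and notation

Section 2 describes the format and introduces weights. Section 3 gives the two selection rules. Sections 4 and 5 analyze error and cost, Section 6 contains an example, and Section 7 concludes. We use the following notation:

- $\|\cdot\|_{\max}$ is the largest modulus of an entry, and $\|\cdot\|_\infty$ is the sup norm of a vector or the induced matrix norm;
- $M[S,S']$ is a submatrix and $M[S]=M[S,S]$, with the empty determinant equal to $1$;
- $\preceq$ is the semidefinite order;
- $C$ is an absolute constant, and $C_\tau$ depends only on $\tau$.

## 2. Skeleton matrices and weighted interpolation

### 2.1. The SMASH format

The rows of $A$ are organized by a tree $\mathcal T$ with at most $L$ levels and at most $b$ children per node. Node $i$ carries a nonempty set $X_i$ of rows, which is partitioned by its children. The columns have a similar tree, with sets $Y_j$. The matrix is partitioned into blocks $X_i\times Y_j$, some of which are declared *admissible*. The HSS case is that of a common binary tree in which the sibling blocks are admissible.

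Skeletons $S_i\subseteq X_i$ are *nested* if $S_p\cap X_c\subseteq S_c$ for each child $c$ of $p$. Put $\bar S_i=X_i$ at a leaf and $\bar S_p=\bigcup_cS_c$ elsewhere. A *generator* $R_i$ is an $\bar S_i\times S_i$ matrix with $R_i[S_i]=I$. This is the form $P\left[\begin{smallmatrix}I\\G\end{smallmatrix}\right]$ of [6]. The bases are

$$U_i=R_i\ \text{ at a leaf},\qquad U_p=\operatorname{diag}(U_c)_c\,R_p\ \text{ otherwise}.$$

Column skeletons $S_j'$ and bases $V_j$ are defined in the same way. The *skeleton matrix* $\hat A$ equals

$$U_i\,A[S_i,S_j']\,V_j^T$$

on each admissible block and agrees with $A$ elsewhere. We describe the constructions for rows only.

### 2.2. Weights

To each node we attach a positive semidefinite $X_i\times X_i$ matrix $\Sigma_i=\Phi_i\Phi_i^*$. Let $\phi_i(x)$ be row $x$ of $\Phi_i$. The range $H_i$ of $\Phi_i$ is a Hilbert space of functions on $X_i$, with norm

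$$\|f\|_i=\min\{\|c\|_2:\Phi_ic=f\}.$$

Equivalently, $\|f\|_i\le1$ if and only if $ff^*\preceq\Sigma_i$. The *power function* of $S\subseteq X_i$ is

$$\pi_i(x;S)=\operatorname{dist}\big(\phi_i(x),\operatorname{span}\phi_i(S)\big)=\max\{|f(x)|:\ \|f\|_i\le1,\ f|_S=0\}. \tag{2.1}$$

For $x\notin S$ it satisfies

$$\det\Sigma_i[S\cup\{x\}]=\pi_i(x;S)^2\det\Sigma_i[S]. \tag{2.2}$$

If $\Sigma_i[S]$ is nonsingular, the interpolant of least norm is

$$\mathcal I_{i,S}f=\Sigma_i[X_i,S]\,\Sigma_i[S]^{-1}f|_S .$$

It is orthogonal in $H_i$ to all functions that vanish on $S$.

We require three properties, with parameters $0<\rho\le1$ and integers $r,k\ge1$.

- **(W1)** $\Sigma_p[X_c]\preceq\rho\,\Sigma_c$ for each child $c$ of $p$.
- **(W2)** There is a space $W_i$ of dimension at most $r_i\le r$ such that each $f\in H_i$ is within $\|f\|_i$ of $W_i$ in the sup norm.
- **(W3)** If $u$ lies exactly $k$ levels below $i$, then $\|\phi_i(x)-\phi_i(x')\|_2\le1$ and $\|\phi_u(x)\|_2>5r$ for all $x,x'\in X_u$.

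Property (W3) is vacuous for $k=L$. Property (W1) implies

$$\|f|_{X_c}\|_c\le\sqrt\rho\,\|f\|_p. \tag{2.3}$$

A *net* $N_i$ consists of one representative from each node exactly $k$ levels below $i$, together with all points of $X_i$ that lie in no such node. By (W3), every $x\in X_i$ has a point $x'\in N_i$ with

$$|f(x)-f(x')|\le\|f\|_i\qquad\text{for all } f\in H_i. \tag{2.4}$$

**LEMMA 2.1.** *Let $S\subseteq X_i$. Suppose each $s\in S$ has a function $g_s$ with $\|g_s\|_i<1/(r+1)$ that equals $1$ at $s$ and $0$ on the rest of $S$. Then $|S|\le r_i$.*

*Proof.* Otherwise, take $r_i+1$ of the points. By (W2), the identity matrix $[g_s(t)]$ differs from a matrix of rank at most $r_i$ by entries smaller than $1/(r+1)$. Such a perturbation has $\infty$-norm less than $1$, so it cannot make the identity singular. □

**DEFINITION 2.2.** *Nested skeletons are $\beta$-stable, where $\beta\ge1$, if at every node*

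1. *$\pi_i(x;S_i)\le\beta$ for all $x\in X_i$;*
2. *$S_i$ has an ordering $s_1,s_2,\dots$ with $\pi_i(s_m;\{s_1,\dots,s_{m-1}\})>1$ for all $m$.*

By the second condition, the vectors $\phi_i(s)$, $s\in S_i$, are linearly independent and at mutual distance greater than $1$. We always use the generators

$$R_i=\Sigma_i[\bar S_i,S_i]\,\Sigma_i[S_i]^{-1}. \tag{2.5}$$

## 3. Top-down construction of nested skeletons

Throughout this section, (W1)–(W3) are assumed. Neither rule needs to know the spaces $W_i$.

### 3.1. Greedy selection

Fix $0<\delta\le1$ and put $\eta=3\sqrt{r/\delta}\,(8r)^{1/(2\delta)}$, so that $\eta>8$. Visit the nodes from the root downward, and at node $i$ proceed as follows.

1. Set $S=S_p\cap X_i$, where $p$ is the parent of $i$. At the root, set $S=\emptyset$.
2. While $\max_{x\in N_i}\pi_i(x;S)>\eta$, add a maximizer to $S$.
3. Set $S_i=S$.

This is a diagonally pivoted Cholesky factorization of $\Sigma_i$ whose first pivots are inherited. The point of the next lemma is that inherited pivots cannot accumulate, although they were chosen at different levels and for different weights.

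**LEMMA 3.1.** *The greedy skeletons satisfy $|S_i|\le(1+\delta)r_i$ and are $\beta$-stable with $\beta=4\sqrt{r/\delta}\,(8r)^{1/(2\delta)}$.*

*Proof.* Nestedness holds by construction. The stopping rule and (2.4) give $\pi_i(x;S_i)\le\eta+1\le\beta$.

List $S_i$ in order of selection as $s_1,s_2,\dots$. Suppose $s_t$ was selected at node $a$, which is $i$ or an ancestor of $i$, when the current set was $S$. Then $S$ contains $s_1,\dots,s_{t-1}$. By (2.1), there is $f_t\in H_a$ with

$$f_t|_S=0,\qquad f_t(s_t)=1,\qquad\|f_t\|_a=1/\pi_a(s_t;S)<1/\eta .$$

Since $s_t$ maximizes the power function over $N_a$, (2.4) gives

$$|f_t(x)|\le\frac{\pi_a(x;S)}{\pi_a(s_t;S)}\le1+\frac1\eta\qquad\text{for all }x\in X_a .$$

By (2.3), the restriction of $f_t$ to $X_i$ also has norm less than $1/\eta$. This proves the second condition of Definition 2.2.

Write $q=r_i$. If $q=0$, then (W2) rules out the existence of $f_1$, so $S_i$ is empty. Let $q\ge1$, and suppose that $|S_i|\ge m:=\lfloor(1+\delta)q\rfloor+1$. Then $m\le2q+1\le3q$ and $m-q>\delta q$.

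The $m\times m$ matrix $T=[f_t(s_l)]$ is unit triangular, and

$$\|T\|_F^2\le\tfrac43\cdot\tfrac12m(m+1)\le8q^2 .$$

By (W2), $T$ differs from a matrix of rank at most $q$ by entries smaller than $1/\eta$. Hence the squares of its $m-q$ smallest singular values sum to less than $m^2/\eta^2$. Apply the arithmetic–geometric mean inequality separately to the two groups of singular values, and use $m^2/(m-q)\le9r/\delta$. This yields the contradiction

$$1=|\det T|^2<(8r)^q\Big(\frac{m^2}{(m-q)\eta^2}\Big)^{m-q}\le(8r)^{q-(m-q)/\delta}\le1 .\qquad\square$$

### 3.2. Selection without oversampling

For a matrix $0\preceq Q\preceq I$ indexed by a finite set, the determinantal measure with kernel $Q$ is the law of a random subset $D$ such that $\Pr(E\subseteq D)=\det Q[E]$ for all $E$. We use two facts about these measures.

- If $M\succeq0$, then $\Pr(D=E)=\det M[E]/\det(I+M)$ defines the determinantal measure with kernel $I-(I+M)^{-1}$ [12, (2.12)].
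- If $Q_1\preceq Q_2$, the two measures have a coupling with $D_1\subseteq D_2$. This theorem of Lyons and of Borcea, Brändén and Liggett is [12, Theorem 2.9], combined with Strassen's theorem.

**LEMMA 3.2.** *There are nested skeletons with $|S_i|\le r_i$ that are $\beta$-stable with $\beta=16\,b\,r^6k^2$.*

*Proof.* *Step 1: reference sets.* Working upward from the leaves, choose $F_i\subseteq N_i$ to maximize

$$\det\Sigma_i[F]\,/\,(5r)^{2|F|}.$$

In forming $N_i$, take the representative of a node $u$ from $F_u$. This is possible because (W3) makes $F_u$ nonempty. Adding, deleting or exchanging one point and using (2.2), we obtain, for $x\in N_i$ and $s\in F_i$,

$$\pi_i(x;F_i)\le5r,\qquad\pi_i(s;F_i\setminus s)\ge5r,\qquad\pi_i(x;F_i\setminus s)\le\pi_i(s;F_i\setminus s).$$

Let $f_s$ be the function of least norm that equals $1$ at $s$ and $0$ on $F_i\setminus s$. Its norm is $1/\pi_i(s;F_i\setminus s)$. Therefore $|f_s|\le1$ on $N_i$ and, by (2.4),

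$$\|f_s\|_i\le\frac1{5r},\qquad\|f_s\|_\infty\le2. \tag{3.1}$$

Lemma 2.1 gives $|F_i|\le r_i$. For $f\in H_i$, the remainder $f-\sum_sf(s)f_s=f-\mathcal I_{i,F_i}f$ is at most $5r\|f\|_i$ on $N_i$. Using (2.4) again,

$$\|f\|_\infty\le r\max_{F_i}|f|+6r\|f\|_i. \tag{3.2}$$

*Step 2: cutting the tree.* Call the root a *head*. For a head $a$, let $\mathcal B_a$ consist of the nodes that lie between $1$ and $k-1$ levels below $a$ and contain a point of $F_a$. Then $|\mathcal B_a|<rk$. Every child of a node of $\{a\}\cup\mathcal B_a$ that is not in $\mathcal B_a$ becomes a new head. In this way, each node is either a head or belongs to exactly one $\mathcal B_a$.

At every head, set $S_a=F_a$. By Step 1, both stability conditions and the size bound hold there. Each new head $u$ satisfies

$$F_a\cap X_u\subseteq F_u. \tag{3.3}$$

Indeed, the left side is empty unless $u$ is exactly $k$ levels below $a$, and then it consists of the representative of $u$. It remains to treat each $\mathcal B_a$ separately.

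*Step 3: one piece.* Call a node *terminal* if it is a head with parent in $\mathcal B_a$, or a leaf of $\mathcal T$ that belongs to $\mathcal B_a$. For $v\in\mathcal B_a$, the set $X_v$ is a disjoint union of sets $X_u$ with $u$ terminal. Define

$$Z=\bigcup_{u\text{ terminal}}F_u,\qquad Z_v=Z\cap X_v,\qquad I_v=F_a\cap X_v .$$

Since $|Z|\le br|\mathcal B_a|$, there are fewer than $K:=br^3k^2$ pairs $(v,z)$ with $v\in\mathcal B_a$ and $z\in Z_v$. Put $\theta=10r^2\sqrt K$.

Let $\theta^2M_v$ be the Gram matrix of the components of $\phi_v(z)$, $z\in Z_v$, orthogonal to $\operatorname{span}\phi_v(I_v)$. Then

$$\theta^2\,w^*M_vw=\max\big\{\,|w^*(f|_{Z_v})|^2:\ \|f\|_v\le1,\ f|_{I_v}=0\big\}.$$

If $c$ is a child of $p$ and both lie in $\mathcal B_a$, this formula and (2.3) give $M_p[Z_c]\preceq M_c$. Consequently,

$$(I+M_p)^{-1}[Z_c]\succeq(I+M_p[Z_c])^{-1}\succeq(I+M_c)^{-1}.$$

Let $D_v\subseteq Z_v$ have the law $\mu_v(D)\propto\det M_v[D]$. The last display shows that the kernel of $D_p\cap X_c$ is dominated by that of $D_c$. Hence these two sets can be coupled so that $D_p\cap X_c\subseteq D_c$. Sampling each child conditionally on its parent realizes all these inclusions at once.

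For a fixed pair $(v,z)$, the map $D\mapsto D\triangle\{z\}$ is a bijection, so

$$\Pr\big[\mu_v(D_v\triangle\{z\})>K\mu_v(D_v)\big]\le1/K .$$

Thus there is an outcome of positive probability in which none of these events occurs. Fix it, and set $S_v=I_v\cup D_v$. The union is disjoint because $\mu_v(D_v)>0$. For $z\notin D$, the ratio $\mu_v(D\cup\{z\})/\mu_v(D)$ equals $\pi_v(z;I_v\cup D)^2/\theta^2$. Therefore

$$\pi_v(z;S_v)\le10r^2K\quad(z\in Z_v),\qquad\pi_v(t;S_v\setminus t)\ge10r^2\quad(t\in D_v). \tag{3.4}$$

*Step 4: verification.* Inside $\{a\}\cup\mathcal B_a$, the skeletons are nested by construction. At a new head $u$, nestedness follows from (3.3) and from $Z\cap X_u\subseteq F_u$.

Let $\|f\|_v\le1$ and $f|_{S_v}=0$. By (3.4), $|f|\le10r^2K$ on $Z_v$. Applying (3.2) at the terminal nodes gives $\|f\|_\infty\le10r^3K+6r\le\beta$.

Finally, let $S\subseteq S_v$ have at most $r+1$ points. For $t\in D_v$, (3.4) provides a function $g_t$ with $\|g_t\|_v\le1/(10r^2)$ that equals $1$ at $t$ and $0$ on $S_v\setminus t$. For $s\in S\cap I_v$, take the function $f_s$ of the head $a$ and put

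$$g_s=f_s|_{X_v}-\sum_{t\in S\cap D_v}f_s(t)\,g_t .$$

This function equals $1$ at $s$ and $0$ on $S\setminus s$. By (3.1) and (2.3),

$$\|g_s\|_v\le\frac1{5r}+\frac{2r}{10r^2}<\frac1{r+1}.$$

Lemma 2.1 shows that every such $S$ has at most $r_v$ points, so $|S_v|\le r_v$. Taking $S=S_v$ then gives the second stability condition. □

Randomness is used only to prove existence. Nested sets satisfying (3.4) can be found by enumerating the families $(D_v)$ within each piece.

## 4. Error analysis

The estimate (1.1) comes from multiplying the norms of the generators along a path. With the generators (2.5), the errors of successive levels add in squares instead.

**LEMMA 4.1.** *Assume (W1), and let the skeletons be $\beta$-stable. For every node $i$ and every $f\in H_i$,*

$$\|f-U_i(f|_{S_i})\|_\infty\le\beta\Big(\sum_{m=0}^{L-1}\rho^m\Big)^{1/2}\|f\|_i .$$

*Proof.* Put $\gamma_h^2=\sum_{m<h}\rho^m$. We prove the bound with $\beta\gamma_h$ for subtrees of at most $h$ levels, by induction on $h$.

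Let $g=\mathcal I_{i,S_i}f$. Then

$$\|f-g\|_\infty\le\beta\|f-g\|_i,\qquad\|f-g\|_i^2+\|g\|_i^2=\|f\|_i^2,\qquad R_i(f|_{S_i})=g|_{\bar S_i}.$$

This settles the case of a leaf. Otherwise, $U_i(f|_{S_i})$ coincides with $U_c(g|_{S_c})$ on each child $c$. By the induction hypothesis, (2.3) and the Cauchy–Schwarz inequality, the error on $X_c$ is at most

$$\beta\|f-g\|_i+\beta\gamma_{h-1}\sqrt\rho\,\|g\|_i\le\beta\sqrt{1+\rho\gamma_{h-1}^2}\;\|f\|_i=\beta\gamma_h\|f\|_i .\qquad\square$$

To pass from one-sided to two-sided errors, write the error on an admissible block as

$$\big(A[X_i,Y_j]-U_iA[S_i,Y_j]\big)+U_i\big(A[S_i,Y_j]-A[S_i,S_j']V_j^T\big).$$

Suppose that $U_i$ reproduces each column of the block, and $V_j$ each row, with error at most $e$ in the sup norm. Then

$$\|(A-\hat A)[X_i,Y_j]\|_{\max}\le(1+\|U_i\|_\infty)\,e. \tag{4.1}$$

It remains to choose the weights.

### 4.1. Kernel matrices

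Let $A=[\kappa(x,y)]_{x\in X,y\in Y}$, where $X,Y\subset[0,1]^d$ are arbitrary finite sets. The trees come from adaptive partitioning as in [6, Section 3.1]. Node $i$ has a cube $\Omega_i$, a subdivision halves every side, and empty cubes are discarded. Boundary points are assigned by a fixed convention.

Let $\mathcal P$ be an $r$-dimensional space of polynomials of degree less than $r$ in each variable. We assume that it contains the constants and is invariant under translations and dilations. The usual Taylor and tensor interpolation spaces are of this type.

**Assumption (K).** There is $0<\epsilon\le1$ with the following property. For each admissible block, $M_{ij}=\sup_{\Omega_i\times\Omega_j}|\kappa|$ is finite. For $y\in Y_j$, the function $\kappa(\cdot,y)$ is within $\epsilon M_{ij}$ of $\mathcal P$, uniformly on $\Omega_i$. The same holds for $\kappa(x,\cdot)$ on $\Omega_j$ when $x\in X_i$.

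Set

$$k=\lceil\log_2(24\,d\,r^{d+3}/\epsilon)\rceil\ge5,\qquad\rho=\frac k{k+1},\qquad\sigma=\frac{6r}\epsilon .$$

Let the row vector $\psi_i(x)$ list a basis of $\mathcal P$ that begins with the constant $1$ and is orthonormal for normalized Lebesgue measure on $\Omega_i$. Let $\Psi_i$ have the rows $\psi_i(x)$, $x\in X_i$. Write $i_0=i,i_1,i_2,\dots$ for the path from $i$ to the root. Let $\mathcal D_m(i)$ be the set of the $2^{dm}$ dyadic subcubes of $\Omega_i$ of generation $m$, whether or not they are nodes. Define

$$\Sigma_i=\sigma^2\sum_{m\ge0}\rho^{-m}(\Psi_{i_m}\Psi_{i_m}^*)[X_i]\;+\;\frac1{k+1}\sum_{m=0}^k\rho^m\sum_{\omega\in\mathcal D_m(i)}\mathbf 1_\omega\mathbf 1_\omega^T, \tag{4.2}$$

where $\mathbf 1_\omega$ is the indicator vector of $\omega$ on $X_i$. We take $\Phi_i$ to consist of the corresponding scaled columns.

The first term enforces accuracy, and the second regularizes the interpolation. A multiple of the identity would also regularize, but only with $\rho=1$. The multiscale form permits $\rho<1$, and this removes the dependence on $L$.

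**LEMMA 4.2.** *The weights (4.2) satisfy (W1)–(W3) with $r_i=r$. Moreover, $\|\phi_i(x)-\phi_i(x')\|_2\le1$ whenever $x,x'\in X_i$ lie in the same cube of $\mathcal D_k(i)$.*

*Proof.* For a child $c$ of $p$, cancellation gives

$$\rho\Sigma_c-\Sigma_p[X_c]=\rho\sigma^2\Psi_c\Psi_c^*-\frac{\mathbf 1\mathbf 1^T}{k+1}+\frac{\rho^{k+1}}{k+1}\sum_{\omega\in\mathcal D_k(c)}\mathbf 1_\omega\mathbf 1_\omega^T .$$

This is positive semidefinite because $\Psi_c\Psi_c^*\succeq\mathbf 1\mathbf 1^T$ and $\rho\sigma^2\ge1$. Thus (W1) holds.

The columns of $\Phi_i$ from the first term lie in $W_i=\mathcal P|_{X_i}$. The part of each row that comes from the second term has norm at most $1$. This gives (W2).

On a cube of side $w$, a polynomial in $\mathcal P$ of unit $L^2$ norm is bounded by $r^d$, as its Legendre expansion shows. By Markov's inequality, its partial derivatives are bounded by $2r^{d+2}/w$. If $x,x'$ lie in one cube of $\mathcal D_k(i)$, it follows that

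$$\|\psi_{i_m}(x)-\psi_{i_m}(x')\|_2\le2d\,r^{d+2}\,2^{-k-m}.$$

The indicator columns agree at $x$ and $x'$. Since $4\rho\ge2$,

$$\|\phi_i(x)-\phi_i(x')\|_2^2\le(12\,d\,r^{d+3}/\epsilon)^2\,4^{-k}\sum_{m\ge0}(4\rho)^{-m}\le1 .$$

Finally, $\|\phi_u(x)\|_2\ge\sigma>5r$ at every node $u$. □

**THEOREM 4.3.** *Under Assumption (K), use the weights (4.2) and the generators (2.5) for rows and for columns. The following bounds hold on every admissible block.*

(a) *Lemma 3.2 gives skeletons of size at most $r$, with*

$$\|(A-\hat A)[X_i,Y_j]\|_{\max}\le C\,4^dr^{13}k^6\,\epsilon M_{ij}.$$

(b) *For $0<\delta\le1$, greedy selection gives skeletons of size at most $(1+\delta)r$, with*

$$\|(A-\hat A)[X_i,Y_j]\|_{\max}\le C\,\delta^{-1}r^2(8r)^{1/\delta}k^2\,\epsilon M_{ij}.$$

*In both cases, $\|U_i\|_\infty$ and $\|V_j\|_\infty$ are at most $\Lambda=3\beta(k+1)\sqrt r$ at every node. Here $\beta$ is the constant of Lemma 3.2 or Lemma 3.1, respectively.*

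*Proof.* Since $\sum_m\rho^m\le k+1$, Lemma 4.1 gives

$$\|f-U_i(f|_{S_i})\|_\infty\le\beta\sqrt{k+1}\,\|f\|_i. \tag{4.3}$$

By stability and Lemma 4.2, the points $s\in S_i$ lie in distinct cubes $\omega(s)\in\mathcal D_k(i)$. Given data $z$ on $S_i$ with $\|z\|_\infty\le1$, put $f=\sum_sz_s\mathbf 1_{\omega(s)}$. Then $f|_{S_i}=z$ and $\|f\|_\infty\le1$. Since $|S_i|\le2r$ and $\rho^{-k}<3$, we also have $\|f\|_i^2\le6r(k+1)$. Hence (4.3) yields

$$\|U_iz\|_\infty\le1+\beta(k+1)\sqrt{6r}\le\Lambda .$$

Write a column of an admissible block as $h+g$, where $h\in\mathcal P$, $|h|\le2M_{ij}$ on $\Omega_i$, and $\|g\|_\infty\le\epsilon M_{ij}$. The $m=0$ summand of the first term in (4.2) gives $\|h\|_i\le2M_{ij}/\sigma\le\epsilon M_{ij}$. Therefore $U_i$ reproduces the column with error at most

$$\big(\beta\sqrt{k+1}+1+\Lambda\big)\epsilon M_{ij}\le2\Lambda\epsilon M_{ij}.$$

The same argument applies to rows. By (4.1), the block error is at most

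$$3\Lambda^2\epsilon M_{ij}=27\,r\beta^2(k+1)^2\epsilon M_{ij}.$$

Substituting the two values of $\beta$, with $b=2^d$, completes the proof. □

The generator $R_i$ is the submatrix of $U_i$ with rows $\bar S_i$, so it obeys the same bound $\Lambda$.

**COROLLARY 4.4.** *Let $\kappa(x,y)=1/(x-y)$ for points in $\mathbb C$, with any prescribed value at $x=y$. Suppose that the boxes of each admissible block have centers $a,a'$ and radii $\delta_a,\delta_{a'}$ with $\delta_a+\delta_{a'}\le\tau|a-a'|$, where $0<\tau<1$. Then there is a skeleton matrix with skeletons of size at most $r$ such that*

$$|A_{xy}-\hat A_{xy}|\le C_\tau\,r^{19}\tau^r\,|A_{xy}|\qquad\text{for all }x,y .$$

*In particular, $\|A-\hat A\|_F\le C_\tau r^{19}\tau^r\|A\|_F$. For $m\ge16$, greedy selection achieves the entrywise relative error $\tau^m\exp(C_\tau\sqrt{m\log m})$ with skeletons of size at most $m$.*

*Proof.* Let $\mathcal P$ be the space of complex polynomials of degree less than $r$. The Taylor remainder of $\kappa(\cdot,y)$ at $a$ is $\big(\frac{x-a}{y-a}\big)^r\kappa(x,y)$, and

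$$\Big|\frac{x-a}{y-a}\Big|\le\frac{\delta_a}{|a-a'|-\delta_{a'}}\le\tau .$$

By symmetry, (K) holds with $\epsilon=\tau^r$, and then $k\le C_\tau r$. Moreover, $M_{ij}\le\frac{1+\tau}{1-\tau}|\kappa(x,y)|$ throughout the block. The first claim now follows from Theorem 4.3(a). For the last claim, apply part (b) with $t=\lceil\sqrt{m\log m}\,\rceil$, $r=m-t$ and $\delta=t/r\le1$. □

### 4.2. Arbitrary matrices

Now let $A$, the trees and the block partition be arbitrary, and fix $\epsilon>0$. Let $Q_i$ be the union of the sets $Y_j$ over all admissible blocks $X_a\times Y_j$ in which $a$ is $i$ or an ancestor of $i$. Define

$$r_i=\min\{\operatorname{rank}B:\ \|A[X_i,Q_i]-B\|_{\max}\le\epsilon\}.$$

Define $r_j'$ for column nodes in the same way, and let $r\ge1$ bound all these numbers.

Any matrix with nested bases on this partition and with entrywise error at most $\epsilon$ needs at least $r_i$ basis vectors at node $i$. The reason is that those vectors span its entire block row.

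The following lemma is the argument of Goreinov and Tyrtyshnikov [10], stated for a local maximum.

**LEMMA 4.5.** *Let $M$ be within $\epsilon$ of a matrix of rank at most $r$, entrywise. There is a set $J$ of at most $r$ columns such that every column of $M$ has the form $M[:,J]\,c+g$, with $\|c\|_\infty\le2$ and $\|g\|_\infty\le2(r+1)^2\epsilon$.*

*Proof.* Start from a nonsingular submatrix $M[I,J]$ of order $\min(r,\operatorname{rank}M)$. Exchange at most one row and at most one column whenever this more than doubles the modulus of the determinant.

At termination, put $c=M[I,J]^{-1}M[I,y]$ for column $y$. Cramer's rule gives $\|c\|_\infty\le2$. Suppose the residual has an entry $g(x)\ne0$. Then $|J|=r$, and the submatrix $N$ bordered by row $x$ and column $y$ satisfies $\|N^{-1}\|_{\max}\le2/|g(x)|$. Since $N+E$ is singular for some $E$ with $\|E\|_{\max}\le\epsilon$,

$$1\le\|N^{-1}E\|_\infty\le2(r+1)^2\epsilon/|g(x)| .\qquad\square$$

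Apply the lemma to each block row $A[X_a,Q_a]$ to obtain sets $J_a\subseteq Q_a$. Summing over $i$ and its ancestors, define

$$\Sigma_i=\frac14I+\frac1{4rL\epsilon^2}\sum_aA[X_i,J_a]\,A[X_i,J_a]^*. \tag{4.4}$$

**THEOREM 4.6.** *Use the weights (4.4) and the generators (2.5) for rows and for columns.*

(a) *Lemma 3.2 gives skeletons with $|S_i|\le r_i$ and $|S_j'|\le r_j'$ at every node, and*

$$\|A-\hat A\|_{\max}\le C\,b^2r^{15}L^{11/2}\,\epsilon .$$

(b) *For $0<\delta\le1$, greedy selection gives skeletons with $|S_i|\le(1+\delta)r_i$ and $|S_j'|\le(1+\delta)r_j'$, and*

$$\|A-\hat A\|_{\max}\le C\,\delta^{-1}r^4(8r)^{1/\delta}L^{3/2}\,\epsilon .$$

*Proof.* Property (W1) holds with $\rho=1$, and (W3) holds with $k=L$.

For (W2), let $W_i$ be the column space of a minimizer in the definition of $r_i$. Each $f\in H_i$ can be written as

$$f=\tfrac12c_0+\frac1{2\epsilon\sqrt{rL}}\,A'c_1,\qquad\|c_0\|_2^2+\|c_1\|_2^2=\|f\|_i^2,$$

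where $A'$ consists of at most $rL$ columns of $A[X_i,Q_i]$. Each of these columns is within $\epsilon$ of $W_i$. Hence $f$ is within $\frac12\|c_0\|_2+\frac12\|c_1\|_2\le\|f\|_i$ of $W_i$.

Both selection rules therefore apply, and Lemma 4.1 holds with the constant $\beta\sqrt L$. Extend data $z$ on $S_i$ by zero. The resulting function has norm at most $2\|z\|_2\le2\sqrt{2r}\,\|z\|_\infty$, so

$$\|U_i\|_\infty\le1+2\beta\sqrt{2rL}\le4\beta\sqrt{rL}.$$

Write a column of an admissible block as $h+g$ with $h=A[X_i,J_i]\,c$, as in Lemma 4.5. Then $\|h\|_i\le2\epsilon\sqrt{rL}\,\|c\|_2\le4r\sqrt L\,\epsilon$. Thus $U_i$ reproduces the column with error at most

$$4\beta rL\epsilon+(1+4\beta\sqrt{rL})\,2(r+1)^2\epsilon\le68\,\beta r^{5/2}L\,\epsilon .$$

The same holds for rows, and (4.1) gives $\|A-\hat A\|_{\max}\le340\,\beta^2r^3L^{3/2}\epsilon$. It remains to substitute the values of $\beta$ from Lemmas 3.2 and 3.1. □

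In particular, if some HSS or $\mathcal H^2$ matrix of rank $r$ approximates $A$ with entrywise error $\epsilon>0$, then a skeleton matrix of rank at most $r$ on the same partition has error at most $Cb^2r^{15}L^{11/2}\epsilon$.

## 5. Complexity analysis

We count arithmetic operations in the setting of Section 4.1, with $d$ fixed and the trees given. Let $n$ bound $|X|$ and $|Y|$, and let $|\mathcal T|$ bound the number of nodes in either tree. We take the bases $\psi_i$ to be affine images of one reference basis, and assume that $\psi_i(x)$ can be evaluated in $O(r^2)$ operations. As in [6], coupling matrices are stored through their index sets.

**THEOREM 5.1.** *The skeletons and generators of Theorem 4.3(b) are computed deterministically in*

$$O\big((kn+r|\mathcal T|)\,r\,(r+k)\big)$$

*operations. If every leaf has at most $\nu_0$ points, those of Theorem 4.3(a) are computed deterministically in $O(|\mathcal T|)$ operations, with a constant that depends only on $d,r,k$ and $\nu_0$.*

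*Proof.* The first term of (4.2) equals $\Psi_i\Theta_i\Psi_i^*$ for an $r\times r$ matrix $\Theta_i$. Write $\psi_p=\psi_cE_c$, where $E_c$ is one of $2^d$ fixed matrices. Then

$$\Theta_{\rm root}=\sigma^2I,\qquad\Theta_c=\sigma^2I+\rho^{-1}E_c\Theta_pE_c^* .$$

This recursion costs $O(r^3)$ per node. After $O(r^2)$ operations per point, an entry of $\Sigma_i$ costs $O(r+k)$.

Each node supplies a representative to at most one net. Each point enters at most $k$ nets otherwise. Hence $\sum_i|N_i|\le|\mathcal T|+kn$. At node $i$, the factorization and the generator involve $N_i$ and $O(r)$ further points. There are at most $2r$ pivots, so the cost is $O(r(r+k))$ per point. Summation gives the first claim.

For the second claim, note that $|N_i|\le\nu_02^{dk}$ and that each piece in Lemma 3.2 has fewer than $K$ pairs $(v,z)$. Every enumeration therefore has a size bounded in terms of $d,r,k$ and $\nu_0$. □

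The constant in the second claim is far too large for practical use. For the first claim, consider the setting of [6, Theorem 5.2], where $|\mathcal T|=O(n/r)$. If $k=O(r)$, as for the Cauchy kernel, the cost is $O(kr^2n)$, compared with $O(r^2n)$ in [6].

In Theorem 4.6(b), the algorithm needs only $A$, the partition, $\epsilon$, $\delta$ and the bound $r$. For rational entries, the exchanges in Lemma 4.5 terminate after a number of steps polynomial in the input length. The whole construction then takes polynomially many arithmetic operations, but it reads every admissible entry of $A$.

## 6. An example

Bounded generators alone do not prevent exponential growth. A similar compounding over tree levels appears in the bounds for tournament pivoting [11].

Take independent row vectors $u_0,u_1\in\mathbb R^2$, and define $u_2,\dots,u_L$ by

$$u_{t-1}=\tfrac9{10}(u_t+u_{t+1}).$$

Let $v_1$ be a leaf with rows $\{0,1\}$, and let $v_{t+1}$ have the children $v_t$ and the leaf $\{t+1\}$. Select skeletons from the bottom up by exact volume maximization.

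At $v_{t+1}$, the candidates are $t-1,t,t+1$, and the unique maximizer is $\{t,t+1\}$. Every generator entry is at most $1$ in modulus. If row $0$ of $U_{v_t}$ is $(\alpha,\alpha')$, then row $0$ of $U_{v_{t+1}}$ is $(\frac9{10}\alpha+\alpha',\frac9{10}\alpha)$. The quantity $\alpha+\frac23\alpha'$ is thus multiplied by $3/2$ at each level, and

$$\|U_{v_L}\|_\infty\ge(3/2)^{L-1}.$$

This example is algebraic. It shows that the bottom-up rule can produce exponentially large bases already at rank two, but it is not a lower bound for any particular kernel.

## 7. Conclusion

Skeletons chosen from the root downward, combined with weighted interpolation, remove the exponential factor from the worst-case error bounds for the SMASH format. Under Assumption (K), the entrywise error is independent of the depth and of the point distribution. For arbitrary matrices on trees of bounded degree, the format is quasi-optimal in the maximum norm within a polynomial factor.

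We have not optimized the exponents, analyzed rounding errors or carried out numerical experiments. We leave open whether the bounds without oversampling can be attained deterministically at a cost polynomial in $r$, and whether the HSS case of Theorem 4.6 has a linear-cost implementation for kernel matrices.
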